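# The Price of Localization in Isomap-Based Inference on Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the latent positions of a random dot product graph lie on an unknown curve, small communities of vertices can be compared by applying Isomap to the adjacency spectral embedding. We ask in which direction Isomap projects the estimation error. We answer by proving a central limit theorem for the global minimizer of raw stress. If the neighborhood radius $\lambda$ shrinks, then the relevant direction is the tangent. If $\lambda$ is fixed, then it is an average of the directions in which shortest paths leave the community. The difference has large consequences. For curves of rank $k$ with bounded geometry and increasing chords, orthogonal projection on the true curve has average asymptotic variance of order at least $k^3$, whereas Isomap without localization has average variance of order at most $k$. For polynomial curves with monotone curvature and small fixed $\lambda$, the efficiency of the learnt-curve test relative to the true-curve test has exact order $(k\lambda/\log k\lambda)^2$. Thus, tuning Isomap to recover arc length can cost an unbounded factor in efficiency. We apply these results to a simulation of Trosset, Gao, Tang, and Priebe in which the learnt curve unexpectedly outperformed the true curve.

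## 1 Introduction

Trosset, Gao, Tang, and Priebe [1] proposed tests for random dot product graphs (RDPGs) whose latent positions lie on a curve in $\mathbb R^k$. If the curve is known, then they project the estimated latent positions on it. If not, then they use Isomap [2]: they compute shortest path distances on a $\lambda$-neighborhood graph and embed these distances in a line by minimizing raw stress. They showed that the two tests have the same limiting power when $\lambda$ shrinks. In their simulation, however, the true-curve test had power 0.807 and the learnt-curve test had power 0.960. They suggested finite-sample bias as a cause and left the matter open.

Any smooth reduction from $\mathbb R^k$ to $\mathbb R$ acts on a small cluster of points as a linear functional. Which functional does Isomap use? Convergence theorems do not say, because the entire cluster fits inside their error terms. Yet this functional determines the local power of the test.

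We identify the functional and the variance $V$ that results from it. The community size needed to attain a given power is proportional to $V$. For polynomial curves, under the geometric conditions of Section 5, we obtain the following orders.

| Procedure | Order of $V$ |
|---|---|
| Orthogonal projection on the true curve | $k^3$ |
| Isomap with $\lambda\to0$ | $k^3$ |
| Isomap with small fixed $\lambda$ | $k\lambda^{-2}\log^2(k\lambda)$ |
| Isomap without localization | $k$ |

Averaged along the curve, the gap of at least $k^2$ between the first and last rows does not require polynomial structure. It arises because orthogonal projection differentiates the eigenfunctions of the edge probability kernel, whereas raw stress takes their Hilbert transforms.

The closest earlier results are convergence theorems. Trosset and Priebe studied raw stress embeddings of growing configurations [3] and recently extended [1] to general manifolds and decision problems [4]. Acharyya et al. [5] treated regression. Perturbation bounds are available for Isomap with classical scaling [6] and for squared stress [7]. They measure the distance to an exactly realizable configuration and do not yield distributions. Central limit theorems are known for classical scaling with independent errors in the dissimilarities [8], and local power is known for unrestricted tests on RDPGs [9]. We know of no previous limit distribution for Isomap coordinates, and no previous proof that a learnt curve can outperform the true one.

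Sections 2 and 3 describe the model and the tests. Section 4 proves the limit theorem. Section 5 compares the tests, and Section 6 returns to the simulation in [1]. Section 7 discusses limitations.

## 2 Random Dot Product Graphs

Let $\psi:[0,1]\to\mathbb R^k$ be an injective $C^2$ curve with $\dot\psi\ne0$ whose image spans $\mathbb R^k$. Suppose that $P(\tau,u)=\psi(\tau)^\top\psi(u)\in[0,1]$. Fix $\tau_0\in(0,1)$ and write $p=\psi(\tau_0)$.

**Definition 1 (local model).** Fix $s$ and $h_1,\dots,h_s\in\mathbb R$. The *vertices of interest* have parameters $\tau_i=\tau_0+h_i/\sqrt n$, $1\le i\le s$. The auxiliary vertices have independent uniform parameters $\tau_{s+1},\dots,\tau_n$. Given the parameters, the adjacency matrix $\mathbf A$ is symmetric and hollow, with independent Bernoulli$(P(\tau_i,\tau_j))$ entries above the diagonal.

Any smooth positive sampling density can be made uniform by reparametrizing $\psi$. Let $\mathbf X$ have rows $\psi(\tau_i)^\top$, and set $\mathbf E=\mathbf A-\mathbf X\mathbf X^\top$,
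$$
\mathbf G=\int_0^1\psi\psi^\top du,\qquad
\Sigma(\tau)=\mathbf G^{-1}\left[\int_0^1P(\tau,u)\{1-P(\tau,u)\}\psi(u)\psi(u)^\top du\right]\mathbf G^{-1}.
$$
We assume that every $\Sigma(\tau)$ is nonsingular. We write $\Sigma=\Sigma(\tau_0)$, $\|v\|_\Sigma^2=v^\top\Sigma v$, and $r=(\log n/n)^{1/2}$.

**Example 1.** The Hardy–Weinberg curve $\psi(\tau)=(\tau^2,2\tau(1-\tau),(1-\tau)^2)$, used in [1], satisfies these assumptions. □

The adjacency spectral embedding is $\mathbf Y=\mathbf U\Lambda^{1/2}$, formed from the $k$ largest eigenvalues of $\mathbf A$ and their eigenvectors. Let $x_1,\dots,x_n$ denote its rows after Procrustes alignment with $\mathbf X$. We call these the *data points*. Expansions of the following kind are standard [10, 11]; we include a proof for our model.

**Lemma 1.** *Uniformly in $i$,*
$$
x_i=\psi(\tau_i)+n^{-1/2}\xi_i+O_P(r^2),\qquad \xi_i=n^{-1/2}\mathbf G^{-1}\sum_{j\ne i}E_{ij}\psi(\tau_j).
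$$
*The vectors $\xi_1,\dots,\xi_s$ converge jointly in distribution to independent $N(0,\Sigma)$ vectors.*

**Proof.** Set $\mathbf H=(\mathbf Y^\top\mathbf Y)^{-1}$ and $\mathbf B=\mathbf X^\top\mathbf Y\mathbf H$. We have $\mathbf X^\top\mathbf X/n=\mathbf G+O_P(n^{-1/2})$ and the standard bound $\|\mathbf E\|=O_P(\sqrt n)$. Weyl's inequality then gives $\mathbf Y=O_P(\sqrt n)$, $\mathbf H=O_P(1/n)$, and $\mathbf B=O_P(1)$ in spectral norm. The eigenvector equation is $\mathbf Y=\mathbf X\mathbf B+\mathbf E\mathbf Y\mathbf H$. Its last term is $O_P(1)$, so $\mathbf B^{-1}=O_P(1)$. Iterating,
$$
\mathbf Y=\mathbf X\mathbf B+\mathbf E\mathbf X\mathbf B\mathbf H+\mathbf E^2\mathbf X\mathbf B\mathbf H^2+O_P(1/n).\tag{1}
$$
A variance calculation gives $\mathbf X^\top\mathbf E\mathbf X=O_P(n)$. Hence
$$
\mathbf X^\top\mathbf Y=\mathbf X^\top\mathbf X\mathbf B+O_P(1),\qquad \mathbf Y^\top\mathbf Y=\mathbf B^\top\mathbf X^\top\mathbf X\mathbf B+O_P(1).
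$$
Substituting in $\mathbf B\mathbf Y^\top\mathbf Y=\mathbf X^\top\mathbf Y$ yields $\mathbf B\mathbf B^\top=\mathbf I+O_P(1/n)$. The Procrustes rotation $\mathbf W$ is the orthogonal polar factor of $\mathbf X^\top\mathbf Y$, so $\mathbf B=\mathbf W+O_P(1/n)$ and $\mathbf B\mathbf H=(\mathbf X^\top\mathbf X)^{-1}\mathbf W+O_P(n^{-2})$.

By Hoeffding's inequality, the rows of $\mathbf E\mathbf X$ are uniformly $O_P(\sqrt{n\log n})$. Row $i$ of $\mathbf E^2\mathbf X$ is $\sum_{j\ne i}E_{ij}\sum_{l\ne i}E_{jl}\psi(\tau_l)+O(n)$. Given $\mathbf X$, the inner sums are independent of row $i$ of $\mathbf E$, so two applications of Hoeffding's inequality give the uniform bound $O_P(n\log n)$. Multiplying (1) by $\mathbf W^\top$ proves the expansion. For the last assertion, discard the edges among the vertices of interest and apply Lindeberg's theorem. □

Shortest paths exploit extreme observations, so we also require the shape of the whole point cloud. Define the solid cylinder
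$$
\mathcal C(u)=\{c\,\dot\psi(u)+\Sigma(u)^{1/2}z:\ c\in\mathbb R,\ \|z\|\le1\}.
$$
Sets $S_n$ *converge* to $\mathcal C$ if every open ball that meets $\mathcal C$ eventually meets $S_n$, and every closed ball that misses $\mathcal C$ eventually misses $S_n$. See [12] for limit sets of independent samples.

**Lemma 2.** *The following statements hold in probability.*

1. *$\max_j\|x_j-\psi(\tau_j)\|=O(r)$. Uniformly over intervals $I\subset[0,1]$, the fraction of parameters in $I$ is $|I|+O(r)$.*
2. *$\sup_u\min_j\|x_j-\psi(u)\|=o(n^{-1/2})$.*
3. *For each fixed $u\in(0,1)$, the sets $\{(x_j-\psi(u))/r\}$ converge to $\mathcal C(u)$.*

**Proof.** Part 1 follows from Lemma 1 and the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities.

We use $O(\sqrt n)$ intervals $I$ with lengths between constant multiples of $n^{-1/2}$ and $r$. With probability tending to one, each contains $(1+o(1))n|I|$ parameters. Condition on the parameters. For $\tau_j\in I$, obtain $\xi_j'$ from $\xi_j$ by deleting the terms whose parameters lie in $I$. Hoeffding's inequality gives $\max\|\xi_j-\xi_j'\|=o_P(1)$. For each $I$, the $\xi_j'$ are independent. Each is a sum of independent centered vectors of norm $O(n^{-1/2})$, and has covariance $\Sigma(\tau_j)+o(1)$.

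For part 2, partition $[0,1]$ into intervals of length asymptotic to $\eta n^{-1/2}$. By the central limit theorem, $\Pr(\|\xi_j'\|<\eta)$ is bounded away from zero. The probability that some interval contains no such vertex is therefore $O(\sqrt n\,e^{-c\sqrt n})$. Now let $\eta\to0$.

For part 3, only vertices with $\tau_j-u=O(r)$ matter. For these,
$$
\frac{x_j-\psi(u)}r=\frac{\tau_j-u}{r}\,\dot\psi(u)+\frac{\xi_j'}{\sqrt{\log n}}+o_P(1).
$$
Taylor expansion shows that $(\log n)^{-1}\log\mathbb E\exp(\sqrt{\log n}\,\theta^\top\xi_j')\to\theta^\top\Sigma(u)\theta/2$ for each $\theta$, uniformly in these $j$. By the Gärtner–Ellis theorem [13, Theorem 2.3.6], $\xi_j'/\sqrt{\log n}$ satisfies a large deviation principle with speed $\log n$ and rate $J(z)=z^\top\Sigma(u)^{-1}z/2$.

Each interval of length proportional to $r$ contains $n^{1/2+o(1)}$ parameters. By a union bound, with probability tending to one, none of the corresponding vectors has $J\ge1/2+\eta$. By independence, with probability tending to one, any given open ball that meets $\{J<1/2\}$ contains one of them. □

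A diagonal argument now provides events $\Omega_n$, with limiting lower probability as close to one as we please, on which the estimates in Lemmas 1 and 2 hold deterministically and $\xi_1,\dots,\xi_s$ are bounded. Here part 3 is required at only finitely many $u$. In Section 4 we argue along an arbitrary sequence of outcomes in $\Omega_n$.

## 3 One- and Two-Sample Tests

We test $H_0:h=0$ in two problems.

1. In the 1-sample problem, $h_1=\dots=h_s=h$. We append $x_0=p$ to the data and regard it as a vertex of interest with $h_0=0$ and $\xi_0=0$. For quantities $y_i$ indexed by vertices, set $\Gamma(y)=s^{-1}\sum_{i=1}^sy_i-y_0$ and $s_*=s$.
2. In the 2-sample problem, $h_i=h$ for $s_1$ vertices and $h_i=0$ for the other $s_2$. Let $\Gamma(y)$ be the difference of the two group means, and set $s_*=s_1s_2/s$.

The three statistics of [1], with the identity weight matrix used in its simulation, are as follows. The unrestricted statistic is $T_k=\|\Gamma(x)\|$. The true-curve statistic is $T_1=|\Gamma(\hat t)|$, where $\hat t_i$ is the arc length coordinate of the point on the curve nearest to $x_i$.

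For the learnt-curve statistic, join data points at distance at most $\lambda$ and weight each edge by its length. Let $\delta_{ij}$ denote shortest path distance, and let $\hat Z$ be any centered global minimizer of the raw stress
$$
\sigma(z)=\sum_{i<j}\left(|z_i-z_j|-\delta_{ij}\right)^2,
$$
in which all $N\in\{n,n+1\}$ data points participate. Then $\hat T_1=|\Gamma(\hat Z)|$. Each test rejects when its statistic exceeds the $1-\alpha$ quantile of its null distribution.

## 4 Isomap Limit Analysis

### 4.1 Manifold Structure

Let $D(\tau,u)=\|\psi(u)-\psi(\tau)\|$. Let
$$
e(\tau,u)=\operatorname{sgn}(u-\tau)\,\frac{\psi(u)-\psi(\tau)}{D(\tau,u)}
$$
be the forward unit chord, and let $t(\tau)=e(\tau,\tau)$ be the unit tangent.

**Definition 2 (admissible radius).** A fixed radius $\lambda$ is *admissible* if $e(\tau,u)^\top t(\tau)>0$ whenever $D(\tau,u)\le\lambda$. A sequence of radii is *shrinking* if $\lambda\to0$ and $\lambda/r\to\infty$.

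All sufficiently small radii are admissible. We write $\lambda=\infty$ for any fixed radius that exceeds the diameter of the curve. Henceforth $\lambda$ is admissible or shrinking. By compactness, there are constants $c>0$ and $\lambda'>\limsup\lambda$ such that $e(\tau,u)^\top\dot\psi(\tau)\ge c$ whenever $D(\tau,u)\le\lambda'$. Differentiating $D(\cdot,u)$ shows that
$$
D(\tau',u)\le D(\tau,u)-c|\tau-\tau'|\quad\text{if $D(\tau,u)\le\lambda'$ and $\tau'$ lies between $\tau$ and $u$.}\tag{2}
$$

Fix an admissible $\lambda$. A *route* from $\tau_0$ to $u$ is a sequence $\tau_0=u_0,u_1,\dots,u_M=u$ whose *hops* have lengths $D(u_{a-1},u_a)\in(0,\lambda]$. A hop of length $\lambda$ is *full*. Shortest routes exist, because consecutive hops of total length at most $\lambda$ can be merged. They are monotone, because (2) allows us to shorten a route that doubles back.

Suppose that the first $q$ hops of a shortest route are full and that the next is not. Write $e_a=e(u_{a-1},u_a)$ and $t_a=t(u_a)$. Starting from $\beta_{q+1}=1$, define positive numbers recursively by
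$$
m_a=\beta_{a+1}e_{a+1}^\top t_a\quad(0\le a\le q),\qquad \beta_a=\frac{m_a}{e_a^\top t_a}\quad(1\le a\le q).
$$
The $\beta_a-1$ are the Lagrange multipliers of the full hops, and $m_a$ is the marginal cost of arc length at $u_a$.

**Definition 3 (departure direction).** If $0<D(\tau_0,u)<\lambda$, then $u$ is *regular* and $g(u)=e(\tau_0,u)$. A more distant $u$ is *regular* if its shortest route is unique, contains a hop that is not full, and satisfies either $q=0$ or
$$
\beta_1,\dots,\beta_q>1\quad\text{and}\quad m_0,\dots,m_q<1.
$$
In that case we set
$$
g(u)=\operatorname{argmin}\left\{\|g-\beta_1e_1\|_\Sigma:\ \|g\|\le1,\ g^\top t_0=m_0\right\}.\tag{3}
$$
The radius $\lambda$ is *regular* if almost every $u$ is regular. For shrinking radii, we call every $u\ne\tau_0$ regular and set $g(u)=t(\tau_0)$.

If $q=0$, then (3) is simply $e_1$. An admissible $\lambda=\infty$ is automatically regular. We verify regularity for finite radii in Sections 5.2 and 6.

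### 4.2 Graph Structure

We always choose shortest paths with as few edges as possible. On such a path, vertices two steps apart are more than $\lambda$ apart. A path of length $\delta$ therefore has at most $2\delta/\lambda+1$ edges.

**Lemma 3.** *There are constants $c,C>0$ for which the following hold for large $n$.*

1. *$\delta_{ij}\le C(|\tau_i-\tau_j|+r)$.*
2. *If $D(\tau_i,\tau_j)\le\lambda+\eta\le\lambda'$ with $\eta\ge0$, then $\delta_{ij}\le D(\tau_i,\tau_j)+C(r+\eta)$.*
3. *If $\tau_j$ lies between $\tau_i$ and $\tau_l$, then $\delta_{il}-\delta_{jl}\ge c|\tau_i-\tau_j|-Cr$.*

**Proof.** For part 1, walk through vertices whose parameters are spaced at distances of order $r$. For part 2, walk in this way from $\tau_i$ toward $\tau_j$ for a parameter distance of about $C'(r+\eta)$, stopping if $j$ is reached. If $C'$ is large, then (2) shows that one edge completes the path.

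By (2), an edge between $a$ and $b$ has length at least $c|\tau_a-\tau_b|-Cr$. Summing along a shortest path and using $r/\lambda\to0$ gives $\delta_{ia}\ge(c/2)|\tau_i-\tau_a|-Cr$ for all $i,a$. A shortest path from $i$ to $l$ contains an edge from some $a$ to some $b$ with $\tau_j$ between $\tau_a$ and $\tau_b$. By (2) and part 2,
$$
\delta_{il}\ge\tfrac c2|\tau_i-\tau_a|+c|\tau_a-\tau_j|+D(\tau_j,\tau_b)+\delta_{bl}-Cr
\ge\tfrac c2|\tau_i-\tau_j|+\delta_{jl}-C'r.\qquad\square
$$

### 4.3 Linearization of Shortest Path Distances

One might expect the gradient of shortest path distance to be that of the noiseless route problem, which is $\pm\beta_1e_1$. That vector can have norm greater than one, contrary to the triangle inequality. Instead, a path first takes a step of length about $r$ to the boundary of the point cloud, thereby extending its reach. This is why $\Sigma$ appears in (3).

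**Lemma 4.** *Let $i,i'$ be vertices of interest, and let $j=j_n$ satisfy $\tau_j\to u$, where $u$ is regular. Then*
$$
\delta_{i'j}-\delta_{ij}=\operatorname{sgn}(\tau_0-u)\,g(u)^\top(x_{i'}-x_i)+o(n^{-1/2}).
$$

**Proof.** By symmetry we may assume that $u>\tau_0$. Because $i$ and $i'$ can be interchanged, it suffices to prove the upper bound. We pass freely to subsequences.

Let $x_i=y_0,y_1,\dots$ be a shortest path to $x_j$, and set $\ell=\|y_1-y_0\|$. Recall that $x_i,x_{i'}=p+O(n^{-1/2})$. Suppose that
$$
\sqrt n\,\ell\to\infty,\qquad\sqrt n\,(\lambda-\ell)\to\infty,\qquad(y_1-y_0)/\ell\to g(u).\tag{4}
$$
Then $x_{i'}$ is adjacent to $y_1$, and the bound follows by expanding $\|y_1-x_{i'}\|-\|y_1-x_i\|$.

*Fixed radius.* If $D(\tau_0,u)<\lambda$, then the path is a single edge and (4) holds. Otherwise, the path has boundedly many vertices, and we may assume that they converge. After repetitions are deleted, their limits form a route. By Lemma 3(2), this route is a shortest route, hence the unique one. Each $\psi(u_a)$ is the limit of one or two consecutive vertices.

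If $q=0$, then $y_1$ cannot converge to $p$, for then $y_2$ would be adjacent to $y_0$. Thus $y_1\to\psi(u_1)$ and (4) holds.

Now let $q\ge1$. The points $u_0,\dots,u_q$ are reached from $\tau_0$ by consecutive full hops, so they belong to a finite subset of $(0,1)$ that does not depend on $u$. For $0\le a\le q$, let $\psi(u_a)+\gamma_a$ and $\psi(u_a)+\gamma_a'$ be the first and last vertices that converge to $\psi(u_a)$. Let $y^+$ be the vertex that follows these, and set $\rho=r+\max_a(\|\gamma_a\|+\|\gamma_a'\|)$. Notice that $\gamma_0=o(r)$. For $1\le a\le q$, the $a$th long edge has length
$$
\ell_a=\lambda+e_a^\top(\gamma_a-\gamma_{a-1}')+o(\rho).\tag{5}
$$
Put $w_0=m_0t_0$ and $w_a=\beta_ae_a$ for $a\ge1$, and define
$$
\Phi_a(z,z')=w_a^\top z+\|z'-z\|-w_{a+1}^\top z'.
$$
Because $w_a^\top t_a=w_{a+1}^\top t_a=m_a$, translating both arguments along $t_a$ does not change $\Phi_a$. Writing $\ell_a=\lambda+\beta_a(\ell_a-\lambda)+(\beta_a-1)(\lambda-\ell_a)$, we find that the length of the path from $x_i$ to $y^+$ is
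$$
q\lambda+\|y^+-\psi(u_q)\|+\sum_{a=1}^q(\beta_a-1)(\lambda-\ell_a)+\sum_{a=0}^q\Phi_a(\gamma_a,\gamma_a')+o(\rho).\tag{6}
$$

To construct competing paths, choose any $B_a,B_a'\in\mathcal C(u_a)$ with $B_0=0$, and any $\eta>0$. For $a=1,\dots,q$ in turn, translate the pair $(B_a,B_a')$ along $t_a$ until $e_a^\top(B_a-B_{a-1}')=-\eta$. Lemma 2(3) provides data points whose offsets are $r$ times the translated vectors, up to $o(r)$. By (5), they form a path from $x_i$ to $y^+$, to which (6) also applies. Comparing lengths and letting $\eta\to0$ gives
$$
\sum_{a=1}^q(\beta_a-1)(\lambda-\ell_a)+\sum_{a=0}^q\Phi_a(\gamma_a,\gamma_a')\le r\sum_{a=0}^q\Phi_a(B_a,B_a')+o(\rho).\tag{7}
$$

The offsets $\gamma_a,\gamma_a'$ lie within $O(r)+o(\rho)$ of the line spanned by $t_a$. Hence
$$
\Phi_a(\gamma_a,\gamma_a')\ge(1-m_a)\|\gamma_a'-\gamma_a\|-O(r)-o(\rho).
$$
Take every $B_a=B_a'=0$ in (7). By regularity, each $\lambda-\ell_a$ and each $\|\gamma_a'-\gamma_a\|$ is $O(r)+o(\rho)$. Using (5) and $e_a^\top t_a>0$, we obtain the same bound successively for $\gamma_0',\gamma_1,\gamma_1',\dots,\gamma_q'$. Thus $\rho=O(r)$.

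We may now assume that all offsets, divided by $r$, converge. By Lemma 2(3), the limits lie in the cylinders. Using these limits in (7) for $a\ge1$ shows that $B=\lim\gamma_0'/r$ minimizes $\|z\|-w_1^\top z$ on $\mathcal C(\tau_0)$. As $\|w_1\|>1$ and the origin is interior to the cylinder, $B\ne0$.

Set $g=B/\|B\|$. The first-order condition says that $B$ maximizes $(w_1-g)^\top z$ on the cylinder. Therefore $g^\top t_0=m_0$, and the maximum is $\|w_1-g\|_\Sigma$. For any $g'$ that is feasible in (3),
$$
\|w_1-g'\|_\Sigma\ge(w_1-g')^\top B\ge(w_1-g)^\top B=\|w_1-g\|_\Sigma .
$$
Thus $g=g(u)$. Since $y_1-y_0=rB+o(r)$, condition (4) holds.

*Shrinking radius.* Write $t=t(\tau_0)$. The points $y_1,y_2$ converge to $p$, and by Lemma 3(3) their parameters are at least $\tau_0-O(r)$. Consequently, if either is at a distance $\gg r$ from $p$, then its direction from any point within $O(r)$ of $p$ is $t+o(1)$.

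First suppose that $n^{-1/2}\ll\ell\le\lambda/2$. If $\ell\gg r$, then (4) holds. If $\ell=O(r)$, then $\|y_2-p\|\gg r$. Let $\theta$ be the limiting angle between $y_1-y_0$ and $t$. Lemma 2(2) provides a data point $y=y_0+2\ell t+o(\ell)$, and
$$
\|y_2-y\|=\|y_2-y_1\|-\ell(2-\cos\theta)+o(\ell).
$$
We may therefore replace $y_1$ with $y$, changing the length of the path by $\ell(\cos\theta-1)+o(\ell)$. Optimality forces $\theta=0$, and (4) holds.

In the remaining cases, $\ell>\lambda/2$ or $\ell=O(n^{-1/2})$. Then one of the first two edges joins a point $y^-=p+O(n^{-1/2})$ to a point $y^+$ with $\|y^+-p\|\gg r$. For large fixed $R$, choose a data point $y=p+(Rt+o(1))/\sqrt n$. It is closer to $y^+$ than $y^-$ is, so
$$
\begin{aligned}
\delta_{i'j}-\delta_{ij}&\le\|x_{i'}-y\|+\|y-y^+\|-\|x_i-y^+\|\\
&=-t^\top(x_{i'}-x_i)+\{O(1/R)+o(1)\}\,n^{-1/2}.
\end{aligned}
$$
Now let $R\to\infty$. □

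### 4.4 Linearization of Raw Stress

For fixed $\lambda$, the $\delta_{ij}$ need not approach the distances of any configuration on a line. They do increase, approximately, as one moves away from the diagonal. The next theorem shows that this property determines the global minimizer to second order.

The reduction to orderings is due to Defays [14], and the exactly monotone case is classical [15]. The sum over triples that we use is familiar from least squares ranking [16].

**Theorem 1.** *For each $K\ge1$ there exists $\epsilon_0>0$ with the following property. Suppose that $\tau_1\le\dots\le\tau_N$ lie in $[0,1]$, that $[\delta_{ij}]$ is a dissimilarity matrix, and that, for some $\epsilon\le\epsilon_0$,*

1. *the fraction of the $\tau_i$ in each interval $I\subset[0,1]$ is within $\epsilon$ of $|I|$;*
2. *$\delta_{ij}\le K(|\tau_i-\tau_j|+\epsilon)$;*
3. *$\delta_{il}-\delta_{jl}\ge(|\tau_i-\tau_j|-\epsilon)/K$ whenever $i\le j\le l$ or $i\ge j\ge l$.*

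*Then, after reflection if necessary, every centered global minimizer $\hat z$ of raw stress satisfies*
$$
\max_i|\hat z_i-z_i^0|\le64K\epsilon^2,\qquad z_i^0=\frac1N\sum_j\operatorname{sgn}(i-j)\,\delta_{ij}.
$$

**Proof.** It suffices to prove that the bound eventually holds along any sequence of instances with $\epsilon\to0$. Condition 1 forces $N\to\infty$.

Given an ordering $\pi$, put $a_{ij}=\delta_{ij}$ if $i$ follows $j$ and $a_{ij}=-\delta_{ij}$ otherwise. The quadratic $\sum_{i<j}(z_i-z_j-a_{ij})^2$ is at least $\sigma(z)$, with equality if $\pi$ sorts $z$. Its centered minimizer is $z_i^\pi=N^{-1}\sum_ja_{ij}$. Expanding the squares shows that its minimum is
$$
\sum_{i<j}a_{ij}^2-N\|z^\pi\|^2=\frac1N\sum_{i<j<l}(a_{ij}+a_{jl}+a_{li})^2.\tag{8}
$$
Thus, if $\pi$ sorts $\hat z$, then $\hat z=z^\pi$ and $\pi$ minimizes (8).

Call a triple *wrong* if its middle element under $\pi$ differs from its middle element under the natural order. Only wrong triples contribute differently to (8) under the two orders. If the natural middle is $j$ and the $\pi$-middle is $i$, then the excess is
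$$
4\delta_{ij}(\delta_{il}-\delta_{jl})\ge K^{-2}(\tau_i-\tau_j)^2-16\epsilon^2.\tag{9}
$$
When $|\tau_i-\tau_j|\ge2\epsilon$, this follows by applying condition 3 to both factors. Otherwise, conditions 2 and 3 bound the left side below by $-12\epsilon^2$. The total excess is nonpositive, so (9) and condition 1 imply that only $o(N^3)$ triples are wrong.

Fix $\eta>0$. Some index $a\le\eta N$ belongs to only $o(N^2)$ wrong triples. If $a<i<j$ and this triple is not wrong, then $\pi$ places $i$ between $a$ and $j$. Hence all but $o(N)$ of the indices above $a$ lie on one side of $a$ in $\pi$, and all but $o(N^2)$ of their pairs are ordered consistently. As $\eta$ is arbitrary, after reflection $\pi$ has $o(N^2)$ inverted pairs.

We next show that every index $a$ belongs to only $o(N)$ inverted pairs. By Markov's inequality, some index $a'=a+o(N)$, $a'\ne a$, has this property. Moving $a$ next to $a'$ leaves $o(N^2)$ wrong triples that contain $a$ and affects no other triples. By optimality, the triples that contain $a$ have total excess at most $o(N^2)$ under $\pi$.

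Suppose that $a$ were inverted with $\eta N$ larger indices. For all but $o(N^2)$ pairs $i<j$ of these, the order under $\pi$ would be $i,j,a$. By (9) and condition 1, the total excess would be at least $c\eta^4N^2-o(N^2)$, a contradiction. Smaller indices are treated in the same way.

Let $\rho$ be the largest value of $|\tau_i-\tau_j|$ over inverted pairs, or zero if there are none. Every index between an inverted pair is inverted with one of its members, so $\rho=o(1)$. Conditions 1 and 2 give
$$
|z_i^\pi-z_i^0|\le2(2\rho+\epsilon)K(\rho+\epsilon)\le4K(\rho+\epsilon)^2.\tag{10}
$$
Applying condition 3 term by term gives $z_j^0-z_i^0\ge(\tau_j-\tau_i-2\epsilon)/K$ for $i<j$. An inverted pair has $z_j^\pi\le z_i^\pi$, so $\rho\le2\epsilon+8K^2(\rho+\epsilon)^2$. Because $\rho=o(1)$, eventually $\rho\le3\epsilon$. Substituting in (10) completes the proof. □

### 4.5 The Limit Distribution

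Define
$$
v_\lambda=\int_0^1g(u)\,du,
$$
using the subscript $0$ for shrinking radii. In particular,
$$
v_0=t(\tau_0),\qquad v_\infty=\int_0^1e(\tau_0,u)\,du.
$$
In all cases $v_\lambda^\top\dot\psi(\tau_0)>0$.

**Theorem 2.** *Suppose that $\lambda$ is shrinking, or is fixed, admissible, and regular. Then, after reflecting $\hat Z$ if necessary, all vertices of interest $i,i'$ satisfy*
$$
\sqrt n\,(\hat Z_{i'}-\hat Z_i)=v_\lambda^\top\left\{(h_{i'}-h_i)\dot\psi(\tau_0)+\xi_{i'}-\xi_i\right\}+o_P(1).
$$

**Proof.** By Lemmas 2 and 3, Theorem 1 applies to the vertices sorted by parameter, with $\epsilon=O(r)$. Vertices whose parameters lie within $O(n^{-1/2})$ of $\tau_0$ contribute $O(r^2)$ to $z_i^0$ and $z_{i'}^0$. Since $\sqrt n\,r^2\to0$,
$$
\sqrt n\,(\hat Z_{i'}-\hat Z_i)=\frac1N\sum_j\operatorname{sgn}(\tau_0-\tau_j)\,\sqrt n\,(\delta_{i'j}-\delta_{ij})+o(1).
$$
The summands are bounded, because $|\delta_{i'j}-\delta_{ij}|\le\|x_{i'}-x_i\|$. Write the average as an integral over $u\in(0,1)$, taking $j$ to be the vertex whose parameter has rank $\lceil Nu\rceil$. Then $\tau_j\to u$. By Lemma 4 and dominated convergence, the average is $\sqrt n\,v_\lambda^\top(x_{i'}-x_i)+o(1)$. Now apply Lemma 1. □

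## 5 Power Comparison of Restricted Tests

Set
$$
V(v)=\frac{v^\top\Sigma v}{\{v^\top\dot\psi(\tau_0)\}^2},\qquad V_\lambda=V(v_\lambda).
$$

**Corollary 1.** *Under the conditions of Theorem 2, the power of $\hat T_1$ converges to*
$$
\Pr\left(\left|Z+h\sqrt{s_*/V_\lambda}\right|>z_{1-\alpha/2}\right),
$$
*where $Z$ is standard normal with $1-\alpha/2$ quantile $z_{1-\alpha/2}$. The power of $T_1$ converges to the same expression with $V_0$ in place of $V_\lambda$.*

**Proof.** By Lemma 1, $\sqrt n\,\Gamma(x)$ converges in distribution to $N(h\dot\psi(\tau_0),\Sigma/s_*)$. By Theorem 2, $\hat T_1=|v_\lambda^\top\Gamma(x)|+o_P(n^{-1/2})$. The arc length coordinate of the nearest point on the curve has gradient $v_0$ at $p$, so $T_1=|v_0^\top\Gamma(x)|+o_P(n^{-1/2})$. □

The efficiency of the learnt-curve test relative to the true-curve test is therefore $V_0/V_\lambda$. By the Cauchy–Schwarz inequality, the minimum of $V(v)$ is $V_*=1/(\dot\psi^\top\Sigma^{-1}\dot\psi)$. It is attained by Mahalanobis projection on the true curve.

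To compare curves of different ranks, fix $b>2$. Call a curve *$b$-bounded* if
$$
\|\dot\psi\|,\|\ddot\psi\|\le b,\qquad D(\tau,u)\ge|u-\tau|/b,\qquad 1/b\le P\le1-1/b.
$$
Say that it has *increasing chords* if also $e(\tau,u)^\top\dot\psi(\tau)\ge1/b$ for all $\tau,u$.

For the rest of this section, $c$, $C$, and the constants implied by $\asymp$ depend only on $b$. Writing $|v|_*=\|\mathbf G^{-1/2}v\|$, we have
$$
c\,\mathbf G^{-1}\preceq\Sigma(\tau)\preceq\tfrac14\mathbf G^{-1},\qquad\text{hence}\qquad\|v\|_\Sigma\asymp|v|_*.\tag{11}
$$

### 5.1 Without Localization

Regard $V_0$, $V_\infty$, and $V_*$ as functions of the location $\tau=\tau_0$.

**Theorem 3.** *Every $b$-bounded curve of rank $k\ge3$ with increasing chords satisfies*
$$
\int_0^1\tau(1-\tau)V_0\,d\tau\ge ck^3,\qquad\int_0^1\tau(1-\tau)V_\infty\,d\tau\le Ck,\qquad V_*\le C.
$$
*Moreover, along any sequence of such curves with $k\to\infty$, the limiting power of the unrestricted test $T_k$ tends to $\alpha$ if $s_*h^2=o(k^5)$.*

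**Proof.** The coordinates $\phi_1,\dots,\phi_k$ of $\phi=\mathbf G^{-1/2}\psi$ are orthonormal in $L^2[0,1]$. Let $\hat f_j$ denote the coefficients of $f\in C^2$ in the orthonormal Legendre basis of that space. Orthogonality of the derivatives of the Legendre polynomials gives, for $d=1,2$,
$$
\int_0^1\tau^d(1-\tau)^d\{f^{(d)}\}^2\,d\tau=\sum_{j\ge d}\frac{(j+d)!}{(j-d)!}\hat f_j^2 .
$$
Sum this identity over $f=\phi_1,\dots,\phi_k$. The resulting weights $\sum_l\hat\phi_{l,j}^2$ lie in $[0,1]$ and sum to $k$, so
$$
\int_0^1\tau^d(1-\tau)^d\|\phi^{(d)}\|^2\,d\tau\ge\sum_{d\le j<k}\frac{(j+d)!}{(j-d)!}\ge ck^{2d+1}.\tag{12}
$$
By (11), $V_0\asymp\|\dot\phi\|^2$, which proves the first inequality.

Let $\chi(\tau,u)=|u-\tau|/D(\tau,u)$, extended continuously to the diagonal. Then $\chi\asymp1$ and $|\chi(\tau,u)-\chi(\tau,\tau)|\le C|u-\tau|$. Define
$$
\mathcal Tf(\tau)=\int_0^1\frac{f(u)-f(\tau)}{u-\tau}\,\chi(\tau,u)\,du.\tag{13}
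$$
Because $v_\infty^\top\dot\psi\asymp1$, we have $V_\infty\asymp|v_\infty|_*^2=\sum_l(\mathcal T\phi_l)^2$. Furthermore,
$$
\mathcal Tf(\tau)=\chi(\tau,\tau)\left[\mathrm{p.v.}\!\int_0^1\frac{f(u)}{u-\tau}\,du-f(\tau)\log\frac{1-\tau}{\tau}\right]+O\left(|f(\tau)|+\|f\|_2\right).
$$
The principal value is a Hilbert transform, with $L^2$ norm at most $\pi\|f\|_2$. Since $\tau(1-\tau)\log^2\{(1-\tau)/\tau\}$ is bounded, $\int\tau(1-\tau)(\mathcal Tf)^2\le C\|f\|_2^2$. Summing over the $k$ coordinates proves the second inequality.

By (11), $1/V_*\ge4\int F^2$, where $F(u)=\dot\psi(\tau)^\top\psi(u)$. This function is $b^2$-Lipschitz and satisfies $|F(u)-F(\tau)|\ge|u-\tau|/b^2$. Hence $\int F^2\ge c$, which proves the third inequality.

Finally, $\|\ddot\phi\|^2\le b^2\|\mathbf G^{-1}\|$, so (11) and (12) give $\|\Sigma\|\ge ck^5$. The limit in distribution of $ns_*T_k^2$ is $\|h\sqrt{s_*}\,\dot\psi+\xi\|^2$, where $\xi\sim N(0,\Sigma)$. If $s_*h^2=o(k^5)$, then this differs from $\|\xi\|^2$ by $o_P(\|\Sigma\|)$. But $\|\xi\|^2/\|\Sigma\|$ is the sum of a squared standard normal variable and an independent variable. It therefore falls in any interval of length $\eta$ with probability $O(\sqrt\eta)$, and the last assertion follows. □

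### 5.2 With Localization

Call a $b$-bounded $C^4$ curve a *spiral* if its third and fourth derivatives are also bounded by $b$ and its curvature satisfies $\kappa\ge1/b$ and $\dot\kappa\le-1/b$. A spiral need not have increasing chords. Let $S\tau>\tau$ denote the end of the full hop from $\tau$, when it exists.

**Lemma 5.** *On a spiral, every $\lambda\le c$ is admissible and regular. The unique shortest route between $\tau<u$ is $\tau,S\tau,S^2\tau,\dots,u$. For regular $u>S\tau_0$,*
$$
m_0\le1-c\lambda^2(u-\tau_0).
$$

**Proof.** Admissibility follows from $b$-boundedness. Let $\kappa(\tau,x,u)$ be the curvature of the circle through $\psi(\tau),\psi(x),\psi(u)$. In terms of divided differences,
$$
\kappa(\tau,x,u)=\frac{2\,\|\psi[\tau,x]\wedge\psi[\tau,x,u]\|}{\|\psi[\tau,x]\|\,\|\psi[x,u]\|\,\|\psi[\tau,u]\|}.
$$
This symmetric function equals $\kappa(\tau)$ on the diagonal, where each of its partial derivatives is therefore $\dot\kappa/3$. Its second derivatives are bounded by $C$ near the diagonal. Hence, within distance $c$ of the diagonal, it is of order one and all of its partial derivatives are at most $-c$.

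Let $\tau<x<u$ be consecutive on a shortest route. They form a nondegenerate obtuse triangle whose base $L=D(\tau,u)$ exceeds $\lambda$. If such a triangle has longer leg $A$ and circumcircle of curvature $\kappa$, then its shorter leg is
$$
\frac{L^2-A^2}{L\sqrt{1-\kappa^2A^2/4}+A\sqrt{1-\kappa^2L^2/4}}.
$$
For fixed $L$, the sum of the legs thus strictly increases with $\kappa$. It decreases with $A$, because increasing $A$ moves the apex away from the middle of a circular arc. If $D(\tau,x)<\lambda$, then replacing $x$ with $S\tau$ is permitted by (2). Doing so makes $A=\lambda$ and strictly decreases $\kappa$, which shortens the route. Hence all hops but the last are full.

Discard the finitely many targets $u$ that are reached from $\tau_0$ by full hops alone. If $u<\tau_0$, then the route is traversed backward, so $q=0$ and $u$ is regular.

If $u>S\tau_0$, then let $\theta_a^-$ and $\theta_a^+$ be the angles that $e_a$ makes with $t_{a-1}$ and $t_a$. Writing $D_a$ for the length of the hop,
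$$
\sin\theta_a^-=\tfrac12D_a\,\kappa(u_{a-1},u_{a-1},u_a),\qquad\sin\theta_a^+=\tfrac12D_a\,\kappa(u_{a-1},u_a,u_a).
$$
Consequently $m_q=\cos\theta_{q+1}^-<1$ and, for $1\le a\le q$,
$$
\frac{m_{a-1}}{m_a}=\frac{\cos\theta_a^-}{\cos\theta_a^+}\le1-c\lambda^3,\qquad\frac{\beta_a}{\beta_{a+1}}=\frac{\cos\theta_{a+1}^-}{\cos\theta_a^+}>1.
$$
Thus $u$ is regular. The bound on $m_0$ follows from $q\asymp(u-\tau_0)/\lambda$. □

Call a curve of rank $k$ *polynomial* if its coordinates are polynomials of degree less than $k$. They then span all such polynomials.

**Theorem 4.** *Let $\psi$ be a $b$-bounded polynomial curve of rank $k\ge3$, and let $\tau_0\in[1/b,1-1/b]$.*

1. *$V_0\asymp k^3$.*
2. *If $\psi$ has increasing chords, then $V_\infty\asymp k$.*
3. *If $\psi$ is a spiral and $C/k\le\lambda\le c$, then*
$$
V_\lambda\asymp\frac{k\log^2(k\lambda)}{\lambda^2},\qquad\text{hence}\qquad\frac{V_0}{V_\lambda}\asymp\left(\frac{k\lambda}{\log k\lambda}\right)^2 .
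$$

**Proof.** Identify $\zeta\in\mathbb R^k$ with the polynomial $f=\zeta^\top\psi$. Then $|v|_*=\sup_\zeta\zeta^\top v/\|f\|_2$.

Let $I=[1/(2b),1-1/(2b)]$. The orthonormal Legendre polynomials are uniformly bounded on compact subsets of $(0,1)$ [17, Theorem 7.3.3]. By the Cauchy–Schwarz and Bernstein inequalities, $\|f\|_2\le1$ therefore implies $|f|\le C\sqrt k$ and $|f'|\le Ck^{3/2}$ on $I$. Hence
$$
|e(\tau_0,u)|_*\le C\sqrt k\,\min\{k,1/|u-\tau_0|\},\qquad u\in I.\tag{14}
$$
This gives the upper bound in part 1. For part 2, split (13) at $|u-\tau_0|=1/(2bk)$. The inner portion is $O(\sqrt k)$ by the bound on $f'$. In the outer portion, the term that contains $f(u)$ is $O(\sqrt k)$ by the Cauchy–Schwarz inequality. The coefficient of $f(\tau_0)$ is $O(1)$, because $1/(u-\tau_0)$ is odd about $\tau_0$ and $\chi$ is Lipschitz.

For the lower bounds, let $\nu$ be the largest odd integer not exceeding $k/2$, and put
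$$
F(x)=\frac{\sin(\nu\arcsin x)}{\nu x}.
$$
This is a polynomial of degree $\nu-1$ with $F(0)=1$. It satisfies $|F(x)|\le\min\{1,1/(\nu|x|)\}$ on $[-1,1]$, and $F(x)\ge1/2$ for $|x|\le1/\nu$. The polynomial $f(u)=(u-\tau_0)F(u-\tau_0)^2$ has degree less than $k$, and
$$
\|f\|_2^2\le Ck^{-3},\qquad f'(\tau_0)=1,\qquad\mathcal Tf(\tau_0)\ge c/k.
$$
Parts 1 and 2 follow.

For part 3, write $v_\lambda=v^-+v^+$, where the two terms are the integrals of $g$ over $u<\tau_0$ and $u>\tau_0$. For small $\lambda$, every first hop ends in $I$, and $v_\lambda^\top t_0\in[1/2,1]$. Thus $V_\lambda\asymp|v_\lambda|_*^2$.

If $u<\tau_0$, then $g(u)=e(\tau_0,x)$, where $x$ is the iterate $S^au$ that lies in $(S^{-1}\tau_0,\tau_0)$. This interval has length $\asymp\lambda$, and each of its points has $\asymp1/\lambda$ preimages. Differentiating $D(\tau,S\tau)=\lambda$ gives
$$
S'(\tau)=\frac{\|\dot\psi(\tau)\|\cos\theta^-}{\|\dot\psi(S\tau)\|\cos\theta^+}.
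$$
Over $O(1/\lambda)$ iterations the speeds telescope, while each cosine is $1-O(\lambda^2)$. Hence $(S^a)'\asymp1$, and
$$
v^-=\int_{S^{-1}\tau_0}^{\tau_0}e(\tau_0,x)\,\varrho(x)\,dx\qquad\text{with }\varrho\asymp1/\lambda.
$$
We bound $|v^-|_*$ above by (14). To bound it below, take $f(u)=F(u-\tau_0)$, for which $\|f\|_2\le C/\sqrt k$. Then $\zeta^\top e(\tau_0,x)=\{1-f(x)\}/D(\tau_0,x)$ is nonnegative, and it is at least $c/(\tau_0-x)$ when $\tau_0-x\ge2/\nu$. Together these bounds give
$$
|v^-|_*\asymp\sqrt k\,\log(k\lambda)/\lambda.\tag{15}
$$

It remains to show that $v^+$ is smaller. By (14), the targets in $(\tau_0,S\tau_0)$ contribute at most $C\sqrt k\log(k\lambda)$. For $u>S\tau_0$, define $\theta=\arccos m_0$. Lemma 5 gives $\theta\ge c\lambda\sqrt{u-\tau_0}$. From $m_0=\beta_1\cos\theta_1^-$ we obtain $\theta<\theta_1^-$ and $\beta_1\le2$.

By continuity, some chord $e'=e(\tau_0,x)$ with $x\in(\tau_0,S\tau_0)$ makes angle $\theta$ with $t_0$, and necessarily $x-\tau_0\ge c\theta$. This chord is feasible in (3). By (11) and (14),
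$$
|g(u)|_*\le C\left(|e_1|_*+|e'|_*\right)\le\frac{C\sqrt k}{\lambda\sqrt{u-\tau_0}}.
$$
Integrating, $|v^+|_*\le C\sqrt k\{\log(k\lambda)+1/\lambda\}$. By (15), this is at most $|v^-|_*/2$ when $\lambda$ is small and $k\lambda$ is large. □

Parts 1 and 2 show that the exponents $3$ and $1$ in Theorem 3 cannot be improved.

**Example 2.** Put $y=(1+\tau)/2$, and let $\psi$ have coordinates $y^j/\sqrt{3\,j!}$ for $0\le j<k$. Then $P\in[1/3,0.91]$ and $\dot\psi(\tau)^\top\dot\psi(u)\ge1/12$, and derivatives of each order are bounded uniformly in $k$. As $k\to\infty$, the squared curvature converges in $C^1$ to
$$
3\exp(-y^2)\,\frac{2+2y^2+y^4}{(1+y^2)^3},
$$
whose derivative is strictly negative for $y\in[1/2,1]$. Thus, for one value of $b$ and all large $k$, these curves satisfy every hypothesis of Theorems 3 and 4. □

## 6 Application

The simulation in [1] used the Hardy–Weinberg curve with $\tau_0=0.3$, $s=5$, $n=1005$, $\lambda=1$, and alternative $\tau=0.35$. The decimals below are rounded values of elementary expressions.

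**Example 1 (continued).** Let $L_1=2\tau-1$ and $L_2=(3L_1^2-1)/2$. In suitable orthonormal coordinates,
$$
\psi=\left(1/\sqrt3,\ L_1/\sqrt2,\ L_2/\sqrt6\right),\qquad\mathbf G=\operatorname{diag}(1/3,1/6,1/30).
$$
The chord $e(\tau,u)$ is proportional to $(0,1,\sqrt3(\tau+u-1))$. Since $1+3(2\tau-1)(\tau+u-1)\ge5/8$, every radius is admissible. At $\tau_0=0.3$, the direction $v=(0,1,\omega)$ has
$$
V(v)=\frac{9\int_0^1P(1-P)\,(L_1+5\omega L_2/\sqrt3)^2\,du}{(1-0.4\sqrt3\,\omega)^2}\doteq\frac{0.5756-0.5562\,\omega+2.9451\,\omega^2}{(1-0.6928\,\omega)^2}.
$$
The tangent has $\omega\doteq-0.6928$. Integrating the unit chords shows that $v_\infty$ has
$$
\omega=\frac{\sqrt{1.27}-\sqrt{2.47}}{\sinh^{-1}(0.3\sqrt3)+\sinh^{-1}(0.7\sqrt3)}\doteq-0.2921.
$$
Hence $V_0\doteq1.084$, $V_\infty\doteq0.684$, and $V_0/V_\infty\doteq1.58$.

Taking $\lambda=1$ changes $g(u)$ only for $u>u_1=S(0.3)\doteq0.949$. We claim that the unique shortest route to such a target is $0.3,u_1,u$. Every monotone route contains a hop from some $x\le u_1$ to some $x'>u_1$. By the strict triangle inequality, it suffices to show that $D(0.3,x)+D(x,x')$ is uniquely minimized on $[S^{-1}x',u_1]$ at $u_1$.

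An ellipse with foci $\psi(0.3)$ and $\psi(x')$ meets the parabola in at most four points, two of them outside the arc between the foci. The minimum therefore occurs only at an endpoint. Full hops that begin in $[0.3,S^{-1}1]\subset[0.3,0.44]$ have $\theta^->45^\circ$ and $\theta^+<37^\circ$, so there $S$ multiplies arc length by less than $0.89$. Chords in $[0.3,0.44]$ are at least $0.97$ times their arcs. Thus $D(u_1,x')<D(0.3,S^{-1}x')$, which proves the claim.

On these routes $q=1$, $\beta_1\doteq1.205$, and $m_0\doteq0.64$, so $\lambda=1$ is regular. Both $e(0.3,u)$ and some feasible point of (3) lie within Euclidean distance $0.26$ of $\beta_1e_1$. Since $\|\Sigma\|\le30/4$,
$$
\|v_1-v_\infty\|_\Sigma\le0.051\times0.52\times\sqrt{7.5}<0.073.
$$
Moreover, $\|v_\infty\|_\Sigma\doteq1.236$. For the affected targets, $e(0.3,u)^\top t_0<0.53<m_0$, so $v_1^\top t_0\ge v_\infty^\top t_0$. It follows that $V_0/V_1>1.4$ at the radius actually used in [1]. □

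Substituted in Corollary 1, the reported powers 0.807 and 0.960 correspond to an efficiency of about 1.72. A substantial advantage thus persists in a limit in which the embedding has no bias. The limit does not reproduce the simulated powers themselves: $V_0$ and $V_\infty$ predict 0.93 and 0.99.

## 7 Discussion

Recovering a curve and testing on it call for different neighborhood sizes. Shrinking $\lambda$ makes Isomap reproduce orthogonal projection on the true curve. For an RDPG this is a poor target, because the noise is largest in the directions in which the curve has least extent. Chords give those directions less weight than tangents do. In effect, $\lambda$ is the step size in a numerical differentiation, and Theorem 4 measures the cost of making it small.

These results do not imply that knowledge of the curve is harmful. Mahalanobis projection on the true curve attains $V_*\le V_\lambda$. Isomap recovers part of that benefit without estimating $\Sigma$.

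Our analysis has several limitations. The graphs are dense, and $n\to\infty$ before $k$ varies. The sample sizes at which the limits become accurate may grow rapidly with $k$. For finite radii, Theorem 2 assumes regularity, which we have verified for spirals and for Example 1. Regularity fails on a circular arc, where the short hop can be placed anywhere in a route, and we have not determined the limit in that case. Finally, Theorem 1 depends on the ordering of the line, so submanifolds of higher dimension will require a different argument.

## References

1. M. W. Trosset, M. Gao, M. Tang, and C. E. Priebe. Learning 1-dimensional submanifolds for subsequent inference on random dot product graphs. arXiv:2004.07348, 2020.
2. J. B. Tenenbaum, V. de Silva, and J. C. Langford. A global geometric framework for nonlinear dimensionality reduction. *Science*, 290:2319–2323, 2000.
3. M. W. Trosset and C. E. Priebe. Continuous multidimensional scaling. arXiv:2402.04436, 2024.
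4. M. W. Trosset and C. E. Priebe. Learning submanifolds for subsequent inference on random dot product graphs, Part 1: Theory. arXiv:2609.19357, 2026.
5. A. Acharyya, J. Agterberg, M. W. Trosset, Y. Park, and C. E. Priebe. Semisupervised regression in latent structure networks on unknown manifolds. arXiv:2305.02473, 2023.
6. E. Arias-Castro, A. Javanmard, and B. Pelletier. Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. arXiv:1810.09569, 2018.
7. E. Arias-Castro and S. Vishwanath. Stability of sequential lateration and of stress minimization in the presence of noise. arXiv:2310.10900, 2023.
8. G. Li, M. Tang, N. Charon, and C. E. Priebe. Central limit theorems for classical multidimensional scaling. *Electronic Journal of Statistics*, 14, 2020.
9. X. Du and M. Tang. Hypothesis testing for equality of latent positions in random graphs. arXiv:2105.10838, 2021.
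10. A. Athreya, C. E. Priebe, M. Tang, V. Lyzinski, D. J. Marchette, and D. L. Sussman. A limit theorem for scaled eigenvectors of random dot product graphs. *Sankhya A*, 78:1–18, 2016.
11. J. Cape, M. Tang, and C. E. Priebe. Signal-plus-noise matrix models: eigenvector deviations and fluctuations. *Biometrika*, 106:243–250, 2019.
12. R. A. Davis, E. Mulrow, and S. I. Resnick. Almost sure limit sets of random samples in $\mathbb R^d$. *Advances in Applied Probability*, 20:573–599, 1988.
13. A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Second edition, Springer, 1998.
14. D. Defays. A short note on a method of seriation. *British Journal of Mathematical and Statistical Psychology*, 31:49–53, 1978.
15. L. Hubert and P. Arabie. Unidimensional scaling and combinatorial optimization. In *Multidimensional Data Analysis*, DSWO Press, 1986.
16. X. Jiang, L.-H. Lim, Y. Yao, and Y. Ye. Statistical ranking and combinatorial Hodge theory. *Mathematical Programming*, 127:203–244, 2011.
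17. G. Szegő. *Orthogonal Polynomials*. Fourth edition, American Mathematical Society, 1975.
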